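# Taming the Dimension in Smooth Monotone Games with Slow Weights and Adaptive Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial models are usually trained with adaptive preconditioners, often under weight clipping or spectral normalization. The matching norms are $\ell_\infty$ and the spectral norm, in which the standard guarantees for games deteriorate polynomially with the dimension. We show that slow weights, as used in Lookahead–Minmax, can reduce this dependence to logarithmic factors.

Consider a monotone game on a compact convex set whose Jacobian, in one of these norms, is bounded by $L$ and has a concave modulus of continuity $\mu\le 2L$. We give a single-loop variant of Lookahead–Minmax whose last iterate has expected gap
$$\tilde O\big(L/T+\mu(1/T)+\sigma/\sqrt T\big).$$
Here $\sigma$ measures the noise in a fixed, unknown weighted norm. The noise must be Lipschitz in mean square, and each sample is evaluated at two points. With exact gradients and a Lipschitz Jacobian, the rate is $\tilde O(1/T)$. On cubes of dimension at least $CT^3\log(T+1)$, each term is necessary up to logarithmic factors: the first for deterministic methods, and the other two also for randomized methods.

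## 1 Introduction

The optimizers used for large models are rarely Euclidean. Adam (Kingma & Ba, 2015) and sign descent are tied to the $\ell_\infty$ norm, and matrix preconditioners to the spectral norm (Xie et al., 2025). For a single smooth convex objective these geometries are well understood. The Frank–Wolfe method has rate $O(1/T)$ in every norm, with no dependence on the dimension (Jaggi, 2013). On the cube this is optimal up to a logarithm (Guzmán & Nemirovski, 2015).

Games are harder, because the joint vector field rotates and there is no objective to decrease. Mirror-prox (Nemirovski, 2004) controls rotations through a strongly convex regularizer. However, a regularizer that is 1-strongly convex in $\ell_\infty$ varies by $\Omega(d)$ over the $d$-dimensional cube (Sidford & Tian, 2018). The resulting bound is $O(Ld/T)$, which is uninformative until the number of steps exceeds the number of parameters.

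Chavdarova et al. (2021) proposed Lookahead–Minmax, building on Zhang et al. (2019). A base optimizer moves *fast* weights, and the *slow* weights of all players jointly take a partial step towards them. Their experiments use Adam as the base optimizer, mostly with spectrally normalized discriminators. They attribute the gains to better handling of both rotations and variance. Their convergence theorem for games is local and assumes that the base optimizer already converges. They leave rates and adaptive hyperparameters as open directions.

This suggests asking what slow weights and an adaptive base optimizer can achieve *together*. We find that the slow weights can present the base optimizer with an almost affine game. On such a game, a preconditioner that is good up to logarithmic factors can be learned during training.

**Contributions.**

- We give a variant of Lookahead–Minmax that needs the diameter of the domain but no smoothness or noise constants (Alg. 1).
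- For monotone games with a continuous Jacobian (Assumption 1) and mean-square Lipschitz noise (Assumption 2), we prove the last-iterate bound $\tilde O(L/T+\mu(1/T)+\sigma/\sqrt T)$ in the $\ell_\infty$ and spectral norms (Theorem 1). To our knowledge, no $\tilde O(1/T)$ rate with polylogarithmic dependence on $d$ was known in these norms, even for noiseless convex–concave games with a Lipschitz Hessian.
- We prove lower bounds that match each term up to logarithms on high-dimensional cubes, the first term for deterministic methods only (Theorem 2). The modulus of continuity of the Jacobian therefore governs the rate of *first-order* methods. In Euclidean space it plays no such role.

## 2 Background

**Game formulation.** Each player $j$ chooses parameters $\omega^j$ to minimize a loss $\mathcal L^j(\omega)$. The joint vector field is $v(\omega)=(\nabla_{\omega^j}\mathcal L^j(\omega))_j$. For $\min_\theta\max_\varphi\mathcal L$, this gives $v=(\nabla_\theta\mathcal L,-\nabla_\varphi\mathcal L)$. The game is *monotone* on the joint domain $K$ if $\langle v(\omega)-v(\omega'),\omega-\omega'\rangle\ge0$ there. Convex–concave games are monotone. We measure accuracy by
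$$\operatorname{Gap}(\omega)=\max_{u\in K}\langle v(\omega),\omega-u\rangle .$$
This bounds the sum of the players' gains from unilateral deviations, and hence the duality gap of a zero-sum game.

**Geometry.** Let $E$ be any linear subspace of the real symmetric $d\times d$ matrices, with the spectral norm $\|\cdot\|$. Let $E^*$ be its dual, with norm $\|\cdot\|_*$. This covers the following cases.

- Diagonal matrices give $\mathbb R^d$ with the $\ell_\infty$ norm.
- Matrices $\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}$ give rectangular $W$ with the spectral norm. If $W$ is one column, this is the Euclidean norm.
- Block-diagonal combinations give the maximum of such norms over layers or players.

The domain $K\subset E$ is compact and convex. After rescaling, its diameter is at most 2. Linear maps $E\to E^*$ carry the induced norm. For $P\succeq0$ we write
$$\|a\|_P^2=\operatorname{tr}(aPa)\le\|a\|^2\operatorname{tr}P. \tag{1}$$

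**The Jacobian of the joint vector field.**

**Assumption 1.** The field $v$ takes values in $E^*$, is $C^1$ near $K$, and is monotone on $K$. For all $\omega,\omega'\in K$,
$$\|v'(\omega)\|\le L,\qquad \|v'(\omega)-v'(\omega')\|\le\mu(\|\omega-\omega'\|),$$
where $L>0$ and $\mu:[0,\infty)\to[0,2L]$ is concave and nondecreasing.

An $H$-Lipschitz Jacobian corresponds to $\mu(r)=\min\{Hr,2L\}$. Concavity gives $\mu(cr)\le c\mu(r)$ for $c\ge1$.

**Stochastic gradient estimates.** The oracle returns $v(\omega,\xi)=v(\omega)+N(\omega,\xi)$ for i.i.d. samples $\xi$. A sample may be evaluated at more than one point, as a minibatch can be. For $\Sigma\succ0$, define a Hilbert norm on $E^*$ by $|g|_\Sigma=\max\{\langle g,a\rangle:a\in E,\ \|a\|_\Sigma\le1\}$.

**Assumption 2.** We have $\mathbb E N(\omega,\xi)=0$. For some $\Sigma\succ0$ with $\operatorname{tr}\Sigma=1$, and all $\omega,\omega'\in K$,
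$$\mathbb E|N(\omega,\xi)|_\Sigma^2\le\sigma^2,\qquad \mathbb E|N(\omega,\xi)-N(\omega',\xi)|_\Sigma^2\le\sigma^2\|\omega-\omega'\|^2 .$$

The first bound is a form of the adaptive variance of Xie et al. (2025). The algorithm does not know $\Sigma$. On the cube, if coordinate $i$ of the noise satisfies the scalar versions of these bounds with constant $\sigma_i>0$, one can take $\sigma=\sum_i\sigma_i$. By (1), $\|g\|_*\le|g|_\Sigma$.

## 3 The base optimizer

Fix $\lambda>0$ and $\tilde\omega_0\in K$, and set $P_0=(\lambda/d)I$. Given $g_t\in E^*$, the base optimizer performs
$$
\begin{aligned}
\tilde\omega_t&=\arg\min_{u\in K}\ \langle g_t,u\rangle+\tfrac12\|u-\tilde\omega_{t-1}\|_{P_{t-1}}^2,\\
\Delta_t&=\tilde\omega_t-\tilde\omega_{t-1},\qquad
P_t=\big(P_{t-1}^2+\tfrac14P_{t-1}\Delta_t^2P_{t-1}\big)^{1/2}.
\end{aligned}\tag{BO}
$$
On the cube this is a clipped gradient step with one step size per coordinate. The inverse step size of coordinate $i$ is then multiplied by $(1+\Delta_{t,i}^2/4)^{1/2}$, which is the rule of Ene et al. (2021). For matrices, a step requires a convex quadratic minimization and a matrix square root, but no further gradients.

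**Lemma 1.** For any $g_1,\dots,g_T\in E^*$ and any $u\in K$,
$$\text{(a)}\ \ \sum_{t=1}^T\langle g_t,\tilde\omega_t-u\rangle\le4\lambda-2\operatorname{tr}P_T,\qquad
\text{(b)}\ \ \Big\|\sum_{t=1}^T\Delta_t^2\Big\|^{1/2}\le4+2\log\frac{d\operatorname{tr}P_T}{\lambda}.$$

The proof is in Appendix A. In part (b) the norm is outside the sum. The fast weights may move a constant distance at every step, but along any fixed coordinate their total squared movement is polylogarithmic.

## 4 Lookahead for monotone games

Consider the following game on $[-1,1]^n\times[-1,1]^n$, with $n\ge3$, $d=2n$ and $a=\log n$:
$$\mathcal L(\theta,\varphi)=h(\theta)+\theta^\top A\varphi-h(\varphi),\qquad h(\theta)=\frac1a\log\sum_ie^{a\theta_i},\qquad\|A\|_{\infty\to1}\le1. \tag{2}$$
The second and third derivatives of $h$ are $a$ times a covariance and $a^2$ times a third central moment under the softmax distribution. So $L\le2a+2$, and the Jacobian is $4a^2$-Lipschitz.

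**Observation 1: Fixed quadratic norms give dimension-dependent bounds.** Suppose that $v$ is 1-Lipschitz from the norm $(u^\top Bu)^{1/2}$ to its dual. At $\theta=e_i$ we have $\partial_i^2h\ge a/5$, so every diagonal entry of $B$ is at least $a/5$. Averaging over the vertices of the cube gives $\max_{u\in K}u^\top Bu\ge\operatorname{tr}B\ge da/5$. The mirror-prox bound is thus at least of order $d/T$ for every such $B$.

**Observation 2: Behind slow weights, the game is almost affine.** Take the Lookahead step
$$\omega_t=\omega_{t-1}+\alpha_t(\tilde\omega_t-\omega_{t-1}),\qquad\alpha_t=1/t. \tag{LA}$$
Evaluate $v$ only at the slow weights, and extrapolate along this line to the fast weights:
$$\ell_t=v(\omega_{t-1})+\frac{v(\omega_t)-v(\omega_{t-1})}{\alpha_t}=v(\omega_{t-1})+J_t(\tilde\omega_t-\omega_{t-1}). \tag{3}$$
Here $J_t$ is the mean of $v'$ over the segment $[\omega_{t-1},\omega_t]$. However the fast weights move, the slow weights travel a distance $O(\log T)$. If the Jacobian is Lipschitz, the total variation of $J_t$ is therefore also $O(\log T)$.

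### 4.1 The algorithm and its convergence

> **Algorithm 1: Preconditioned Lookahead–Minmax.**
>
> **Input:** $\omega_0\in K$ and $\lambda>0$.
>
> Set $\tilde\omega_0=\omega_0$, $P_0=(\lambda/d)I$ and $\hat\ell_{-1}=\hat\ell_0=v(\omega_0,\xi_0)$.
>
> **For** $t=1,2,\dots$
>
> 1. Compute $\tilde\omega_t$ and $P_t$ by (BO), with $g_t=2\hat\ell_{t-1}-\hat\ell_{t-2}$.
> 2. Compute $\omega_t$ by (LA).
> 3. Sample $\xi_t$ and set $\hat\ell_t=t\,v(\omega_t,\xi_t)-(t-1)\,v(\omega_{t-1},\xi_t)$.

Algorithm 1 keeps the joint interpolation step of Chavdarova et al. (2021). It differs in that it interpolates after every base step, does not reset the fast weights, and takes gradients at the slow weights. Its base optimizer is (BO) rather than Adam.

Computing $\omega_T$ uses $T$ samples and at most $2T$ evaluations. With exact gradients, $T$ evaluations suffice. If $K$ is a product over diagonal blocks, then $P_t$ stays block diagonal, so each player needs only its own gradients.

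**Theorem 1** (Last-iterate convergence). *Under Assumptions 1 and 2, for every $\lambda>0$ and $T\ge1$, Algorithm 1 satisfies*
$$\mathbb E\operatorname{Gap}(\omega_T)\le\frac{2\lambda+2\kappa\Lambda^2(L+M_T)}{T}+\frac{11\Lambda\sigma}{\sqrt T},$$
*where*
$$\kappa=1+2\lceil\log d\rceil,\qquad\Lambda=4+2\log\Big(2d+\frac{9d(L+\sigma)T}{\lambda}\Big),\qquad M_T=\sum_{t=1}^T\mu(2/t).$$

The proof is in Appendix B. By concavity, $M_T\le2T(1+\log T)\mu(1/T)$. So for any $\lambda$ between $(L+\sigma)/\operatorname{poly}(d,T)$ and $L+\sigma$,
$$\mathbb E\operatorname{Gap}(\omega_T)=\tilde O\Big(\frac LT+\mu\Big(\frac1T\Big)+\frac\sigma{\sqrt T}\Big),$$
where $\tilde O$ hides only powers of $\log(dT)$. Underestimating $\lambda$ costs only logarithms, and the algorithm does not depend on $\mu$ or $T$.

**Remark 1.** With exact gradients, the rate is $\tilde O((L+H)/T)$ for an $H$-Lipschitz Jacobian. If $\mu(r)\le Hr^\nu$, it is $\tilde O(L/T+H/T^\nu)$. For the game (2), the gap is $\operatorname{polylog}(dT)/T$, in place of the $d/T$ of Observation 1.

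**Remark 2.** If $K$ is the unit ball and $v$ has a zero of norm at most $1/2$, monotonicity gives $\|v(\omega)\|_*\le2\operatorname{Gap}(\omega)$. Theorem 1 then also bounds the $\ell_1$ or nuclear norm of the last gradient.

### 4.2 Optimality of the rate

In Euclidean space, a bound on the Jacobian alone gives the rate $1/T$ with exact gradients. One might therefore suspect that $\mu(1/T)$ is an artifact of the analysis. The next theorem, proved in Appendix C, shows that it is necessary.

**Theorem 2** (Lower bounds). *There are universal constants $c,C>0$ with the following property. Let $T\ge1$, $d\ge CT^3\log(T+1)$ and $K=[-1,1]^d$ with the $\ell_\infty$ norm. Fix $L,\mu,\sigma$ as in §2. Consider a method that makes at most $T$ oracle calls in $K$ and outputs $\hat\omega\in K$. In each case below, some instance satisfying Assumptions 1 and 2 has the stated error.*

1. *If the method is deterministic, $\operatorname{Gap}(\hat\omega)\ge L/(4T+4)$ on a noiseless bilinear zero-sum game.*
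2. *For any randomized method, $\mathbb E\operatorname{Gap}(\hat\omega)\ge c\,\mu(1/T)/\log^8(T+1)$ on a noiseless monotone field.*
3. *For any randomized method, $\mathbb E\operatorname{Gap}(\hat\omega)\ge\sigma/(4\sqrt T)$ on a constant field with additive noise.*

Composing with the map that extracts the diagonal transfers these bounds to the unit spectral ball of symmetric matrices. The field in part 2 is a monotone game with one player per coordinate. We do not claim that bound for two-player zero-sum games.

## 5 Related work

**Lookahead in games.** Ha & Kim (2022) analyze local convergence and bilinear games. Pethick et al. (2023) prove global convergence for cohypomonotone problems, and Sanyal et al. (2026) study hyperparameter selection. These analyses are Euclidean and do not learn a preconditioner.

**Parameter averaging.** The feedback (3) is that of the average-to-last-iterate reduction of Cai et al. (2025). They use it for linear utilities, where it recovers the gradient at the fast weights exactly, and they list convex–concave games as outside its scope. Lemma 2 below shows that monotonicity preserves the needed inequality. Taking gradients at a running average also appears in Nesterov & Shikhman (2015) and Cutkosky (2019). The running mean of $\hat\ell_t$ is a recursive variance-reduced estimator of the kind used by Cutkosky & Orabona (2019).

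**Adaptive preconditioning.** The closest earlier method is the adaptive mirror-prox of Ene et al. (2021), which builds on Bach & Levy (2019). Up to logarithms, its rate is $\operatorname{tr}B/T$ for a fixed diagonal $B$ as in Observation 1. Xie et al. (2025) study the difference between such adaptive smoothness and ordinary smoothness in minimization. They also prove a matrix inequality of the same type as Lemma 1(b). The direction $2\hat\ell_{t-1}-\hat\ell_{t-2}$ is the optimistic step of Popov (1980), in the form of Malitsky & Tam (2020).

**Non-Euclidean games.** Sherman (2017) avoids the $\ell_\infty$ regularization barrier for bilinear box–simplex games, using the entries of the matrix. Methods based on linear minimization use a structured representation of the field (Juditsky & Nemirovski, 2016), or conditions such as strong convexity–concavity (Gidel et al., 2017).

**Last-iterate rates.** Cai & Zheng (2023) obtain $O(1/T)$ for noiseless Euclidean monotone games without a Lipschitz Jacobian. With noise, Kim & Alacaoglu (2026) obtain an anytime rate $O(T^{-1/4})$ with one call per sample. Our oracle is stronger than theirs.

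**Lower bounds.** We use the standard method of chains with hidden directions (Nemirovski & Yudin, 1983; Carmon et al., 2020; Diakonikolas & Guzmán, 2020). The additional ingredient is the smooth monotone chain of Lemma 4.

## 6 Conclusion

Slow weights make a smooth monotone game look almost affine to the base optimizer. An adaptive base optimizer then solves it with only logarithmic dependence on the dimension. Under Assumptions 1 and 2, the resulting last-iterate rate is optimal up to logarithms in the sense of Theorem 2.

The results do not cover nonmonotone GAN objectives or the original Lookahead–Adam implementation, and we report no experiments. We leave open the sharp logarithmic factors, and the best rate when each sample can be evaluated only once.

## A Analysis of the base optimizer: proof of Lemma 1

**Part (a).** The matrix square root is operator monotone, so $P_t\succeq P_{t-1}$. Write $\delta_t=\operatorname{tr}(P_t-P_{t-1})$. Expanding $\operatorname{tr}\big((P_t-P_{t-1})P_{t-1}^{-1}(P_t-P_{t-1})\big)\ge0$ gives
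$$\delta_t\le\tfrac12\operatorname{tr}\big(P_{t-1}^{-1}(P_t^2-P_{t-1}^2)\big)=\tfrac18\|\Delta_t\|_{P_{t-1}}^2 .$$
The optimality condition in (BO), together with (1) and the diameter bound, yields
$$
\begin{aligned}
\langle g_t,\tilde\omega_t-u\rangle
&\le\tfrac12\|\tilde\omega_{t-1}-u\|^2_{P_{t-1}}-\tfrac12\|\tilde\omega_t-u\|^2_{P_{t-1}}-\tfrac12\|\Delta_t\|^2_{P_{t-1}}\\
&\le\tfrac12\|\tilde\omega_{t-1}-u\|^2_{P_{t-1}}-\tfrac12\|\tilde\omega_t-u\|^2_{P_t}+2\delta_t-4\delta_t .
\end{aligned}
$$
The sum over $t$ is at most $2\lambda-2(\operatorname{tr}P_T-\lambda)$.

**Part (b).** Put $B_t=\frac12P_{t-1}\Delta_t$, so that $P_t^2=P_{t-1}^2+B_tB_t^\top$. For $s>0$, let $R_t=R_t(s)=(P_t^2+sI)^{-1}$. Since $B_t^\top R_{t-1}B_t\preceq\Delta_t^2/4\preceq I$, the Woodbury identity gives
$$R_{t-1}-R_t=R_{t-1}B_t(I+B_t^\top R_{t-1}B_t)^{-1}B_t^\top R_{t-1}\succeq\tfrac12R_{t-1}B_tB_t^\top R_{t-1}.$$
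Set $a=(\lambda/d)^2$ and $b=(\operatorname{tr}P_T)^2\ge a$. For a unit vector $y\in\mathbb R^d$, telescoping gives
$$\sum_t\|B_t^\top R_{t-1}(s)y\|_2^2\le\frac2{a+s}-\frac2{b+s}\le\frac{2b}{(a+s)(b+s)}.$$
From $P_{t-1}^{-1}=\frac1\pi\int_0^\infty R_{t-1}(s)s^{-1/2}ds$ we obtain
$$\Delta_ty=\frac2\pi\int_0^\infty B_t^\top R_{t-1}(s)y\,s^{-1/2}ds.$$
Minkowski's inequality now gives
$$\Big(\sum_t\|\Delta_ty\|_2^2\Big)^{1/2}\le\frac{2\sqrt2}\pi\int_0^\infty\sqrt{\frac b{s(a+s)(b+s)}}\,ds\le2+\log\frac ba+2 .$$
In the last step we used $2\sqrt2<\pi$. We also bounded the integrand by $(as)^{-1/2}$ on $(0,a)$, by $1/s$ on $(a,b)$, and by $\sqrt b\,s^{-3/2}$ on $(b,\infty)$. Maximizing over $y$ proves (b). ∎

## B Proof of Theorem 1

Write $v_t=v(\omega_t)$. Let $\ell_t$ and $J_t$ be as in (3), and set $\ell_0=v_0$ and $J_0=J_1$. Put $e_t=\ell_t-\ell_{t-1}$ for $t\ge1$. Note that $\|\omega_t-\omega_{t-1}\|\le2/t$.

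### B.1 The slow weights

**Lemma 2.** *Under Assumption 1, the following hold for every $u\in K$ and $t\ge1$.*

1. $T\langle v_T,\omega_T-u\rangle\le\sum_{t=1}^T\langle\ell_t,\tilde\omega_t-u\rangle$.
2. $e_t=J_t\Delta_t+(J_t-J_{t-1})(\tilde\omega_{t-1}-\omega_{t-1})$.
3. $\|e_t\|_*\le4L$ *and* $\|\ell_t-v_0\|_*\le4L$.
4. $\sum_{t=1}^T\|J_t-J_{t-1}\|\le M_T$.

*Proof.* Let $a_t=\omega_t-u$. Then $\tilde\omega_t-u=ta_t-(t-1)a_{t-1}$ and $\ell_t=tv_t-(t-1)v_{t-1}$. Expanding gives
$$\langle\ell_t,\tilde\omega_t-u\rangle=t\langle v_t,a_t\rangle-(t-1)\langle v_{t-1},a_{t-1}\rangle+t(t-1)\langle v_t-v_{t-1},\omega_t-\omega_{t-1}\rangle .$$
The last term is nonnegative by monotonicity, and the others telescope. This proves part 1.

Since $(t-1)(\omega_t-\omega_{t-1})=\tilde\omega_t-\omega_t$, we also have
$$\ell_t=v_t+J_t(\tilde\omega_t-\omega_t),$$
and this holds for $t=0$ too. Subtracting this identity at time $t-1$ from (3) gives
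$$e_t=J_t(\tilde\omega_t-\omega_{t-1})-J_{t-1}(\tilde\omega_{t-1}-\omega_{t-1}).$$
These two displays give parts 2 and 3.

For $t\ge2$, corresponding points of the segments $[\omega_{t-2},\omega_{t-1}]$ and $[\omega_{t-1},\omega_t]$ are within distance $2/(t-1)$. Hence $\|J_t-J_{t-1}\|\le\mu(2/(t-1))$, which gives part 4. ∎

### B.2 The rotational term

We use the matrix Khintchine inequality in the following form (Tropp, 2016, Theorem 4.1). For symmetric $d\times d$ matrices $a_t$ and independent uniform signs $\varepsilon_t$,
$$\mathbb E\Big\|\sum_t\varepsilon_ta_t\Big\|^2\le\kappa\Big\|\sum_ta_t^2\Big\|,\qquad\kappa=1+2\lceil\log d\rceil .$$
It implies a standard weak form of Grothendieck's inequality (see Pisier, 2012), valid on every subspace $E$.

**Lemma 3.** *For any linear $A:E\to E^*$ and finite sequences $a_t,b_t\in E$,*
$$\Big|\sum_t\langle Aa_t,b_t\rangle\Big|\le\kappa\|A\|\,\Big\|\sum_ta_t^2\Big\|^{1/2}\Big\|\sum_tb_t^2\Big\|^{1/2}.$$

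*Proof.* The sum equals $\mathbb E\langle A\sum_t\varepsilon_ta_t,\sum_t\varepsilon_tb_t\rangle$. Apply Cauchy–Schwarz and the preceding inequality. ∎

Let $Q\ge4$ denote the right side of Lemma 1(b). Every subsum of $\sum_t\Delta_t^2$ has norm at most $Q^2$. Decompose
$$\sum_{t=1}^{T-1}\langle J_t\Delta_t,\Delta_{t+1}\rangle=\sum_{t=1}^{T-1}\langle J_1\Delta_t,\Delta_{t+1}\rangle+\sum_{s=2}^{T-1}\sum_{t=s}^{T-1}\langle(J_s-J_{s-1})\Delta_t,\Delta_{t+1}\rangle ,$$
and apply Lemma 3 to each sum over $t$. Together with parts 2 and 4 of Lemma 2, this gives, on every sample path,
$$\Big|\sum_{t=1}^{T-1}\langle e_t,\Delta_{t+1}\rangle\Big|\le\kappa Q^2(L+M_T)+4M_T. \tag{4}$$

### B.3 The noise and the size of the preconditioner

Let $\zeta_t=\hat\ell_t-\ell_t$. Then $\zeta_0=N(\omega_0,\xi_0)$, and for $t\ge1$,
$$\zeta_t=N(\omega_t,\xi_t)+(t-1)\big(N(\omega_t,\xi_t)-N(\omega_{t-1},\xi_t)\big).$$
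Both $\omega_t$ and $\tilde\omega_t$ are determined by $\xi_0,\dots,\xi_{t-1}$. So the $\zeta_t$ are martingale differences, and Assumption 2 gives $\mathbb E|\zeta_t|_\Sigma^2\le9\sigma^2$ and $\mathbb E|\zeta_0|_\Sigma^2\le\sigma^2$. With $Y^2=\sum_{t=0}^T|\zeta_t|^2_\Sigma$, it follows that
$$\mathbb EY^2\le10\sigma^2T,\qquad\mathbb E\Big|\sum_{t=1}^T\zeta_t\Big|_\Sigma\le3\sigma\sqrt T. \tag{5}$$

Next we bound $Q$. We have $g_1=v_0+\zeta_0$, and $g_t=\ell_{t-1}+e_{t-1}+2\zeta_{t-1}-\zeta_{t-2}$ for $t\ge2$. Thus $\mathbb E\|g_t-v_0\|_*\le8L+9\sigma$.

Let $u$ minimize $\langle v_0,\cdot\rangle$ over $K$. Then $\langle g_t,\tilde\omega_t-u\rangle\ge-2\|g_t-v_0\|_*$, so Lemma 1(a) gives
$$\mathbb E\operatorname{tr}P_T\le2\lambda+\sum_{t=1}^T\mathbb E\|g_t-v_0\|_*\le2\lambda+9(L+\sigma)T .$$
The function $(4+2\log x)^2$ is increasing and concave on $[1,\infty)$. Jensen's inequality therefore gives
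$$\mathbb EQ^2\le\Lambda^2. \tag{6}$$

### B.4 Completing the proof

Put $\hat e_t=\hat\ell_t-\hat\ell_{t-1}$, so that $\hat e_0=0$ and $\hat\ell_t=g_t+\hat e_t-\hat e_{t-1}$. Summation by parts gives, for every $u\in K$,
$$\sum_{t=1}^T\langle\hat\ell_t,\tilde\omega_t-u\rangle=\sum_{t=1}^T\langle g_t,\tilde\omega_t-u\rangle+\langle\hat e_T,\tilde\omega_T-u\rangle-\sum_{t=1}^{T-1}\langle\hat e_t,\Delta_{t+1}\rangle .$$
We bound the three terms using $\hat e_t=e_t+\zeta_t-\zeta_{t-1}$.

- The first is at most $2\lambda$, by Lemma 1(a) and $\operatorname{tr}P_T\ge\lambda$.
- The second is at most $8L+4Y$.
- In the third, (4) bounds the contribution of $e_t$. The noise contributes at most $2YQ$ by Cauchy–Schwarz, since $\sum_t\|\Delta_t\|_\Sigma^2=\operatorname{tr}(\Sigma\sum_t\Delta_t^2)\le Q^2$.

Now substitute $\ell_t=\hat\ell_t-\zeta_t$ in part 1 of Lemma 2 and maximize over $u$. Using $Q\ge4$, we get
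$$T\operatorname{Gap}(\omega_T)\le2\lambda+2\kappa Q^2(L+M_T)+3YQ+2\Big|\sum_{t=1}^T\zeta_t\Big|_\Sigma-\sum_{t=1}^T\langle\zeta_t,\tilde\omega_t-\omega_0\rangle .$$
The last sum has mean zero. By (5), (6) and Cauchy–Schwarz, the two terms before it have total expectation at most $(3\sqrt{10}\,\Lambda+6)\sigma\sqrt T\le11\Lambda\sigma\sqrt T$. Applying (6) to the second term finishes the proof. ∎

## C Proof of Theorem 2

Set $n=T+1$ and regard the output as the $n$-th query. The instances ignore any coordinates that the constructions do not use.

### C.1 The bilinear term

Give each player $n$ disjoint blocks of $n+1$ coordinates. Let $a_s$ and $b_s$ be vectors of unit $\ell_1$ norm, supported on block $s$ of $\theta$ and $\varphi$ respectively. Put $x_s=\langle a_s,\theta\rangle$, $y_s=\langle b_s,\varphi\rangle$ and $x_0=-1$. Define
$$\mathcal L(\theta,\varphi)=\frac L{4n}\sum_{s=1}^ny_s(x_s-x_{s-1}).$$
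Its joint field is affine and monotone, with Jacobian of norm at most $L$.

After query $t$ is made, choose $a_t$ and $b_t$ orthogonal to the corresponding parts of the first $t$ queries. This is possible because a block has more than $t$ coordinates. At query $t$ we then have $x_s=y_s=0$ for all $s\ge t$. The answer therefore involves only vectors already chosen, and it agrees with the final game.

The output $(\theta,\varphi)$ has $x_n=0$. Take $\theta'$ in the cube with $x'_1=\dots=x'_n=-1$, and $\varphi'$ with $y'_1=\dots=y'_n=1$. Then
$$\operatorname{Gap}(\theta,\varphi)\ge\mathcal L(\theta,\varphi')-\mathcal L(\theta',\varphi)=\frac L{4n}.$$

### C.2 A smooth monotone chain

**Lemma 4.** *Let $Z=8+4\log n$ and $\tau=1/(64n)$. There is a monotone $C^1$ map $F:\mathbb R^n\to\mathbb R^n$ with the following properties.*

1. *For all $x,x'$, we have $\|F'(x)\|_{\infty\to1}\le3Z$ and $\|F'(x)-F'(x')\|_{\infty\to1}\le10^4nZ^7\|x-x'\|_\infty$.*
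2. *If $|x_s|\le\tau$ for all $s\ge t$, then $F_s(x)=0$ for all $s>t$, and $F(x)=F(x_1,\dots,x_t,0,\dots,0)$.*
3. *If $|x_n|\le\tau$, then $\langle F(x),x+\mathbf 1\rangle\ge1/(32Z)$.*

*Proof.* **Scalar functions.** Let $\gamma=1/(16nZ)$. Since $Z\le8n$, we have $e^{2-Z}\le\gamma/n$. Define
$$\rho(y)=\min\{1,(y+Z)_+,(-y)_+\},\quad\psi(z)=\int_{-\infty}^ze^y\rho(y)\,dy,\quad\chi(z)=\int_{-\infty}^z|y|e^y\rho(y)\,dy .$$
Both $\psi$ and $\chi$ vanish on $(-\infty,-Z]$, and $\psi'$ vanishes outside $(-Z,0)$. The definitions give
$$\chi'=-z\psi',\qquad0\le\psi\le1,\qquad\max\{0,-z\psi\}\le\chi\le Z\psi .$$
For $z\ge0$, integrating over $[1-Z,-1]$ gives $\chi(z)\ge2/e-Ze^{1-Z}\ge1/2$.

Put $h=e\psi+\gamma/n$. Then $e^z\le h(z)$ on $[-Z,0]$. This is immediate for $z\le1-Z$. For larger $z$ it follows from $\psi(z)\ge e^{\min\{z,-1\}}-e^{1-Z}$. Consequently $0\le\psi'\le h$, and the local Lipschitz constant of $\psi'$ at $z$ is at most $2h(z)$.

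**Construction.** For $z\in\mathbb R^n$, let
$$m_s=\gamma+\sum_{r\ge s}\psi(z_r),\qquad X_s(z)=m_sz_s+\sum_{r\le s}\chi(z_r)-\frac14+\frac s{8n}.$$
With $m_{n+1}=\gamma$, we have $\psi(z_s)=m_s-m_{s+1}$ and $m_1/\gamma\le1+n/\gamma\le e^Z$. Comparing sums with integrals gives
$$\sum_s\frac{h(z_s)}{m_s}\le e\log\frac{m_1}\gamma+1\le3Z,\qquad\sum_s\frac{h(z_s)}{m_s^2}\le\frac{e+1}\gamma\le\frac4\gamma. \tag{7}$$

The Jacobian of $X$ is $D+B\Psi$, where $D=\operatorname{diag}(m_s)$ and $\Psi=\operatorname{diag}(\psi'(z_s))$. The matrix $B$ is skew-symmetric, with $B_{sr}=z_s$ for $s<r$.

If $(D+B\Psi)y=0$, taking the inner product with $\Psi y$ gives $\Psi y=0$, and then $y=0$. So $X$ is a local diffeomorphism. It is also proper, because $m_s\ge\gamma$ and $\chi$ is bounded. By Hadamard's global inverse theorem, a proper $C^1$ local diffeomorphism of $\mathbb R^n$ is a diffeomorphism. We can therefore define
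$$F_s(x)=\psi(z_s),\qquad z=X^{-1}(x).$$

**Monotonicity and the first bound.** The Jacobian of $F$ is $J=\Psi(D+B\Psi)^{-1}$. For $a\in\mathbb R^n$, put $y=(D+B\Psi)^{-1}a$ and $p=Ja=\Psi y$. Then
$$Dy=a-Bp,\qquad\langle p,a\rangle=\sum_sm_s\psi'(z_s)y_s^2\ge0. \tag{8}$$
So $F$ is monotone. Cauchy–Schwarz and (7) give $\|p\|_1^2\le3Z\langle p,a\rangle$, and hence $\|J\|_{\infty\to1}\le3Z$.

**Lipschitz continuity of the Jacobian.** Let $W=\Psi D^{-1}$. Define $\bar B$ like $B$, but with each $z_s$ clipped to $[-Z,0]$. Both $W_{ss}$ and $p_s$ vanish when $z_s\notin(-Z,0)$, so (8) gives $(I+W\bar B)J=W$. Direct multiplication then shows
$$(I+W\bar B)^{-1}=I-J\bar B,\qquad J=(I-J\bar B)W. \tag{9}$$
The entries of $\bar B$ are at most $Z$ in absolute value. Therefore $\|I-J\bar B\|_{1\to1}$ and $\|I-\bar BJ\|_{\infty\to\infty}$ are at most $4Z^2$.

Move $x$ along a line with velocity $a$, where $\|a\|_\infty\le1$. The matrices $W$, $\bar B$ and $J=(I+W\bar B)^{-1}W$ are locally Lipschitz along this line. Almost everywhere,
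$$\dot J=(I-J\bar B)\,\dot W\,(I-\bar BJ)-J\dot{\bar B}J .$$
If $z_s\in[-Z,0]$, then (8) gives $|\dot z_s|\le4Z^2/m_s$. Otherwise $\psi'(z_s)$ and the clipped value of $z_s$ are locally constant. Also $|\dot m_s|\le\|p\|_1\le3Z$. It follows that
$$|\dot W_{ss}|\le(8Z^2+3Z)\frac{h(z_s)}{m_s^2}.$$
By (7), $\|\dot W\|_{\infty\to1}\le36Z^2/\gamma$. The entries of $\dot{\bar B}$ are at most $4Z^2/\gamma$ in absolute value. Hence
$$\|\dot J\|_{\infty\to1}\le\frac{576Z^6+36Z^4}\gamma\le10^4nZ^7 .$$
Integrating along the line completes property 1.

**The chain property.** Suppose that $|x_s|\le\tau$ for all $s\ge t$. Then $z_s<0$ for these $s$, since $z_s\ge0$ would give $x_s\ge1/2-1/4$.

Suppose further that $z_s>-Z$ for some $s>t$, and take the largest such $s$. Then $m_s=\gamma+\psi(z_s)$, so
$$x_s-x_{s-1}=\gamma z_s+\big(z_s\psi(z_s)+\chi(z_s)\big)-m_{s-1}z_{s-1}+\frac1{8n}\ge-\gamma Z+\frac1{8n}=\frac1{16n}.$$
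This exceeds $2\tau$, a contradiction. So $F_s(x)=0$ and $W_{ss}=0$ for all $s>t$.

By (9), the columns of $J$ with index $s>t$ then vanish throughout the convex set $\{x:|x_s|\le\tau\text{ for }s\ge t\}$. On that set $F$ does not depend on these coordinates. This proves property 2.

**The gap.** Suppose that $|x_n|\le\tau$. Then $z_n<0$, so
$$Z\|F(x)\|_1\ge\sum_r\chi(z_r)\ge x_n+\tfrac18\ge\tfrac1{16}.$$
The point with $z_s=-(\frac14+\frac s{8n})/\gamma\le-Z$ satisfies $X(z)=-\frac12\mathbf 1$. Thus $F(-\frac12\mathbf 1)=0$. Since $F$ is monotone and has nonnegative coordinates,
$$\langle F(x),x+\mathbf 1\rangle=\langle F(x),x+\tfrac12\mathbf 1\rangle+\tfrac12\|F(x)\|_1\ge\frac1{32Z}.\qquad∎$$

### C.3 The Jacobian term

Take $n$ disjoint blocks of $b=\lceil2\tau^{-2}\log(4n^2)\rceil$ coordinates each. This uses $O(n^3\log n)$ coordinates. Draw independent uniform signs $\varepsilon_1,\dots,\varepsilon_d$, and define
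$$(U\omega)_s=\frac1b\sum_{i\in\text{block }s}\varepsilon_i\omega_i,\qquad v(\omega)=\beta\,U^\top F(U\omega),\qquad\beta=\frac{\mu(1/n)}{10^4Z^7}.$$
The field $v$ is monotone. Since $\|U\|_{\infty\to\infty}\le1$ and $\mu\le2L$, its Jacobian has norm at most $3Z\beta\le L$. At two points at distance $r$, the Jacobians differ by at most
$$\beta\min\{6Z,\,10^4nZ^7r\}\le\mu(1/n)\min\{1,nr\}\le\mu(r).$$
So Assumption 1 holds.

Fix the random bits of the method, and run it against a modified oracle. For the $t$-th query $q_t$, this oracle sets the coordinates beyond $t$ to zero in both the argument and the value of $F$. Its answer depends only on the signs in the first $t$ blocks. Hence $q_t$ is independent of the signs in blocks $s\ge t$. Hoeffding's inequality gives
$$\Pr\big(|(Uq_t)_s|>\tau\big)\le2e^{-b\tau^2/2}\le\frac1{2n^2}\qquad(s\ge t).$$
With probability at least $1/2$, none of these events occurs. In that case property 2 of Lemma 4 shows that every modified answer is the true answer, so the modified and true runs coincide.

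On this event, $x=U\hat\omega$ satisfies $|x_n|\le\tau$. The point $u=-\varepsilon$ lies in $K$ and has $Uu=-\mathbf 1$. Property 3 gives
$$\operatorname{Gap}(\hat\omega)\ge\beta\langle F(x),x+\mathbf 1\rangle\ge\frac\beta{32Z}.$$
Averaging over the random bits and the signs, some fixed choice of signs has $\mathbb E\operatorname{Gap}(\hat\omega)\ge\beta/(64Z)$. Since $\mu(1/n)\ge\mu(1/T)/2$ and $Z\le16\log(T+1)$, part 2 of the theorem follows.

### C.4 The noise term

Assume $\sigma>0$, and let $\delta=\sigma/(2\sqrt T)$. Consider the two oracles
$$v_\pm(\omega,\xi)=(\pm\delta+\sigma\xi)\,\mathbf 1/d,\qquad\xi\sim\mathcal N(0,1).$$
They satisfy both assumptions with $\Sigma=I/d$. If $m\in[-1,1]$ is the mean coordinate of the output, the two gaps are $\delta(1\pm m)$.

The method sees at most $T$ samples. Their laws under the two oracles have Kullback–Leibler divergence $2T\delta^2/\sigma^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$, so $|\mathbb E_+m-\mathbb E_-m|\le1$. The two expected gaps therefore sum to at least $\delta$, and one of them is at least $\sigma/(4\sqrt T)$. ∎
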